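# A Short Proof of the Oracle Property of the Adaptive LASSO

Claude

*Autonomous unpublished manuscript*

SUMMARY. We give a short proof of the consistency and oracle theorems of Lu and Zhang for the adaptive LASSO. The setting is theirs: a generalized linear model of fixed dimension with canonical link, the usual likelihood regularity conditions, root-$n$ consistent initial estimates, and the same conditions on the tuning parameter. Earlier proofs first find the convergence rate of the penalized estimator and then deduce sparsity by expanding the score. We obtain sparsity directly from a deterministic comparison of two likelihood values. What remains is the standard convexity argument for ordinary maximum likelihood, which is proved in full. No score expansion, first-order optimality condition or epi-convergence theorem is used.

KEY WORDS: Adaptive LASSO; Concavity; Generalized linear models; Likelihood ratio; Oracle property.

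## 1. Introduction

In a generalized linear model (GLM) with canonical link, the response $Y$ has conditional density

$$f(y\mid \mathbf x)=\exp\left[\{y\,\boldsymbol\beta'\mathbf x-b(\boldsymbol\beta'\mathbf x)\}/a(\phi)+c(y,\phi)\right] \tag{1}$$

given covariates $\mathbf x\in\mathbb R^p$. When some coefficients vanish, one would like to identify them and to estimate the rest as accurately as if the zeros were known. Fan and Li (2001) called this the oracle property. The adaptive LASSO (ALASSO) attains it by dividing each term of the LASSO penalty (Tibshirani, 1996) by the size of an initial estimate. This was shown for GLMs by Zou (2006) and by Lu and Zhang (Mimeo Series No. 2594). The latter also allow the penalty to leave a bias in the limiting distribution.

There are two standard proofs. Lu and Zhang follow the three stages of Fan and Li. They establish a root-$n$ rate, determine the signs of the penalized partial derivatives on a root-$n$ neighborhood, and expand the estimating equations. Zou obtains the rate and the limit law together from epi-convergence theory (Geyer, 1994; Knight and Fu, 2000), which handles a limiting criterion that is infinite off the true submodel. He then proves sparsity from the Karush–Kuhn–Tucker conditions and an expansion of the score. Direct arguments for least squares appear in Amann and Schneider (2018) and Ghosh, Gupta and Ghosh (2026). These also deduce sparsity from a rate for the penalized estimator and a bound on the score there.

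In this paper we dispense with both the preliminary rate and the score bound. We show that if the ALASSO selects a variable, then its log likelihood exceeds that of an explicit point by at least the penalty level $n\lambda_n$. For an irrelevant variable, that point is within $O_p(n^{-1/2})$ of the truth, so no parameter value can improve on it by more than $O_p(1)$. False selections therefore disappear when $n\lambda_n\to\infty$. On the true submodel the penalty is locally linear, and the problem is an ordinary likelihood problem.

Section 2 fixes the model and assumptions, and Section 3 states the theorems. Section 4 discusses the argument and its sources. The complete proof is in Appendix A.

## 2. The Model and the Penalized Likelihood

The observations $(\mathbf x_i,y_i)$, $i=1,\dots,n$, are independent and identically distributed and follow (1) with true parameter $\boldsymbol\beta_0=(\beta_{10},\dots,\beta_{p0})'$. Both $p$ and $\boldsymbol\beta_0$ are fixed, and $a(\phi)>0$ is known. The cumulant function $b$, set to $+\infty$ outside the natural parameter space, is convex and lower semicontinuous. Hence the log likelihood $l_n:\mathbb R^p\to[-\infty,\infty)$ is concave and upper semicontinuous.

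Lu and Zhang assume conditions (A)–(C) of Fan and Li (2001). We use the following parts of these conditions, which concern the log density of one observation.

(A) At $\boldsymbol\beta_0$ its gradient has mean zero, and the covariance matrix $I$ of the gradient equals the expected negative Hessian.

(B) The information matrix $I$ is finite and positive definite.

(C) On a neighborhood of $\boldsymbol\beta_0$ its third partial derivatives exist and are bounded in absolute value by an integrable function $M(\mathbf x,y)$.

Let $\tilde{\boldsymbol\beta}$ be the maximum likelihood estimator (MLE), or any estimator with $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p(n^{-1/2})$. For a possibly random $\lambda_n\ge0$, an ALASSO estimator $\hat{\boldsymbol\beta}_n$ is any maximizer, with finite value, of

$$Q_n(\boldsymbol\beta)=l_n(\boldsymbol\beta)-n\lambda_n\sum_{j=1}^p|\beta_j|/|\tilde\beta_j|. \tag{2}$$

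A coordinate with $\tilde\beta_j=0$ is held at zero, and its term is omitted from the sum. Since $Q_n$ is concave, its local and global maximizers coincide. The proof includes the existence of the MLE and of $\hat{\boldsymbol\beta}_n$ with probability tending to one.

## 3. Asymptotic Properties of the Estimator

Order the coordinates so that $\beta_{j0}\ne0$ exactly when $j\le d$. Superscripts $(1)$ and $(2)$ denote the first $d$ and the last $p-d$ coordinates of a vector. Let $I_1$ be the leading $d\times d$ block of $I$, and put

$$\mathbf b_1=\big(\operatorname{sign}(\beta_{10})/|\beta_{10}|,\dots,\operatorname{sign}(\beta_{d0})/|\beta_{d0}|\big)'.$$

The following are the two theorems of Lu and Zhang. Both hold under the assumptions of Section 2, and limits of a random $\lambda_n$ are understood in probability.

**Theorem 1 (Consistency).** *Whenever $\sqrt n\lambda_n=O_p(1)$, we have $\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0\|=O_p(n^{-1/2})$.*

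**Theorem 2 (Oracle Property).** *Let $n\lambda_n\to\infty$.*

*(i) (Sparsity) $P(\hat{\boldsymbol\beta}_n^{(2)}=\mathbf 0)\to1$.*

*(ii) (Asymptotic normality) If also $\sqrt n\lambda_n\to\lambda_0\in[0,\infty)$, then*

$$\sqrt n\,(\hat{\boldsymbol\beta}_n^{(1)}-\boldsymbol\beta_0^{(1)})\to N(-\lambda_0I_1^{-1}\mathbf b_1,\ I_1^{-1})\quad\text{in distribution.}$$

Part (i) is slightly stronger than the original statement, which assumes $\sqrt n\lambda_n\to\lambda_0$ there as well. In Appendix A both theorems are read off from a single division into two cases, according to whether an irrelevant variable is selected.

## 4. Discussion

The simplification comes from Lemma 1 of Appendix A, which requires no information about where $\hat{\boldsymbol\beta}_n$ lies. It disposes of the diverging weights before any limit is taken, so no infinite limiting criterion arises. The only expansion needed is the quadratic expansion (A.1) of the log likelihood. Both standard proofs use that expansion too, and then need a second one for the score. The only other tool here is Lemma 2, which is already the usual route to the limit law of the unpenalized MLE. It also supplies the root-$n$ consistency of the MLE, which the standard proofs take as known.

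Several ideas come from earlier work. Lemma 2 is the convexity argument of Hjort and Pollard (1993, Lemma 2 and Basic Corollary), with the resulting tail bound written out. Replacing an absolute value by a linear function once its sign is known is a familiar device in LASSO computation (Tibshirani, 1996; Osborne, Presnell and Turlach, 2000). Lemma 1 is a close relative of the safe screening rules of El Ghaoui, Viallon and Rabbani (2010), which certify zero coefficients through duality. Amann and Schneider (2018, Lemma 1) use the cancellation between the adaptive weights and the initial estimate to bound the distance between the ALASSO and least squares. Our contribution is the comparison point in Lemma 1 and the resulting proof of the two theorems.

The likelihood enters the proof only through concavity, upper semicontinuity and (A.1). The theorems therefore hold for any criterion with these three properties, whether or not it is differentiable. We have treated the weights $1/|\tilde\beta_j|$ of Lu and Zhang, whereas Zou also allows other powers. As in both papers, the limits are for fixed $\boldsymbol\beta_0$; see Pötscher and Schneider (2009) for their lack of uniformity.

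## References

Amann, N. and Schneider, U. (2018). Asymptotic confidence regions based on the adaptive Lasso with partial consistent tuning. arXiv:1810.02665.

El Ghaoui, L., Viallon, V. and Rabbani, T. (2010). Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics* **22**, 1993–2010.

Ghosh, S., Gupta, S. and Ghosh, S. (2026). L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, available as arXiv:1107.3806.

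Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Annals of Statistics* **28**, 1356–1378.

Lu, W. and Zhang, H. H. Variable selection via penalized likelihood with adaptive penalty. Institute of Statistics Mimeo Series No. 2594, North Carolina State University.

Osborne, M. R., Presnell, B. and Turlach, B. A. (2000). A new approach to variable selection in least squares problems. *IMA Journal of Numerical Analysis* **20**, 389–403.

Pötscher, B. M. and Schneider, U. (2009). On the distribution of the adaptive LASSO estimator. *Journal of Statistical Planning and Inference* **139**, 2775–2790.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B* **58**, 267–288.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.

## Appendix A: *Proofs of the Theorems*

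The first lemma is deterministic.

**Lemma 1.** *Suppose that the $j$th coordinate of $\hat{\boldsymbol\beta}_n$ is nonzero, with sign $s$. Let $\boldsymbol\beta^*$ be $\tilde{\boldsymbol\beta}$ with its $j$th coordinate replaced by $-ps|\tilde\beta_j|$. Then*

$$l_n(\hat{\boldsymbol\beta}_n)\ge l_n(\boldsymbol\beta^*)+n\lambda_n .$$

*Proof.* Let $R$ be the function (2) with $|\beta_j|$ replaced by $s\beta_j$. It is concave and agrees with $Q_n$ near $\hat{\boldsymbol\beta}_n$. So $\hat{\boldsymbol\beta}_n$ is a local, and hence a global, maximizer of $R$. At $\boldsymbol\beta^*$, the $j$th term of the sum in $R$ equals $-p$, and the other terms total at most $p-1$. Therefore

$$l_n(\boldsymbol\beta^*)+n\lambda_n\le R(\boldsymbol\beta^*)\le R(\hat{\boldsymbol\beta}_n)=Q_n(\hat{\boldsymbol\beta}_n)\le l_n(\hat{\boldsymbol\beta}_n).\qquad\square$$

The second lemma is the standard convexity argument and does not involve the penalty.

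**Lemma 2.** *Let $V_n:\mathbb R^q\to[-\infty,\infty)$ be random concave functions such that*

$$V_n(\mathbf u)=\mathbf W_n'\mathbf u-\tfrac12\mathbf u'J\mathbf u+o_p(1)$$

*uniformly on bounded sets, where $\mathbf W_n=O_p(1)$ and $J$ is a fixed positive definite matrix. Then there are a constant $\kappa>0$ and variables $K_n=O_p(1)$ such that, with probability tending to one,*

*(a) $V_n(\mathbf u)\le K_n-\kappa\|\mathbf u\|$ for all $\mathbf u$;*

*(b) all maximizers of $V_n$ lie within a distance $o_p(1)$ of $J^{-1}\mathbf W_n$.*

*Proof.* Let $4\kappa$ be the smallest eigenvalue of $J$. Put $\mathbf m=J^{-1}\mathbf W_n$ and $D(\mathbf h)=V_n(\mathbf m+\mathbf h)-V_n(\mathbf m)$. An expansion that is uniform on every fixed ball is also uniform on a ball of radius $O_p(1)$. Completing the square therefore gives

$$D(\mathbf h)\le\eta_n-2\kappa\|\mathbf h\|^2\quad\text{for }\|\mathbf h\|\le1,$$

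where $0\le\eta_n=o_p(1)$. When $\eta_n\le\kappa$, we have $D\le-\kappa$ on the unit sphere. Since $D$ is concave and $D(\mathbf 0)=0$, it follows that

$$D(\mathbf h)\le-\kappa\|\mathbf h\|\quad\text{for }\|\mathbf h\|\ge1.$$

Together the two bounds give $D(\mathbf h)\le2\kappa-\kappa\|\mathbf h\|$ everywhere, which yields (a) with $K_n=V_n(\mathbf m)+\kappa(2+\|\mathbf m\|)$. They also show that $D(\mathbf h)\ge0$ forces $\|\mathbf h\|^2\le\eta_n/(2\kappa)$, which yields (b). $\square$

### Proof of Theorems 1 and 2

Put $\mathbf Z_n=n^{-1/2}\nabla l_n(\boldsymbol\beta_0)$. Taylor's formula gives, uniformly on bounded sets,

$$L_n(\mathbf u):=l_n(\boldsymbol\beta_0+n^{-1/2}\mathbf u)-l_n(\boldsymbol\beta_0)=\mathbf Z_n'\mathbf u-\tfrac12\mathbf u'I\mathbf u+o_p(1),\qquad \mathbf Z_n\xrightarrow{d}N(\mathbf 0,I). \tag{A.1}$$

Indeed, by (A) and (B), the central limit theorem applies to $\mathbf Z_n$ and the law of large numbers to $n^{-1}\nabla^2l_n(\boldsymbol\beta_0)$. By (C), the cubic remainder is bounded by a constant times $\|\mathbf u\|^3n^{-3/2}\sum_iM(\mathbf x_i,y_i)=\|\mathbf u\|^3O_p(n^{-1/2})$.

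From now on we discard events whose probability tends to zero. Apply Lemma 2 to $L_n$, and keep the resulting $\kappa$ and $K_n$. By part (a) and upper semicontinuity the MLE exists, and by part (b) it is root-$n$ consistent. The maximum of $Q_n$ is attained for the same reason, since $Q_n\le l_n$ and $Q_n(\tilde{\boldsymbol\beta})$ is finite. Write $\hat{\mathbf u}=\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0)$.

*Case 1: $\hat{\boldsymbol\beta}_n^{(2)}\ne\mathbf 0$.* Apply Lemma 1 to a selected index $j>d$. Since $\beta_{j0}=0$, we have $\|\boldsymbol\beta^*-\boldsymbol\beta_0\|\le p\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|$. Hence $l_n(\boldsymbol\beta^*)-l_n(\boldsymbol\beta_0)\ge-T_n$, where

$$T_n=\sup\{|L_n(\mathbf u)|:\|\mathbf u\|\le p\sqrt n\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|\}=O_p(1)$$

by (A.1). Lemmas 1 and 2(a) now give $n\lambda_n-T_n\le L_n(\hat{\mathbf u})\le K_n-\kappa\|\hat{\mathbf u}\|$, so

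$$n\lambda_n+\kappa\|\hat{\mathbf u}\|\le K_n+T_n=O_p(1). \tag{A.2}$$

No condition on $\lambda_n\ge0$ has been used.

*Case 2: $\hat{\boldsymbol\beta}_n^{(2)}=\mathbf 0$.* Then $\hat{\mathbf u}^{(1)}$ maximizes the concave function

$$V_n(\mathbf v)=L_n(\mathbf v,\mathbf 0)-n\lambda_n\sum_{j\le d}\frac{|\beta_{j0}+n^{-1/2}v_j|-|\beta_{j0}|}{|\tilde\beta_j|},\qquad\mathbf v\in\mathbb R^d.$$

This function is defined whichever case occurs. For bounded $\mathbf v$ and large $n$, the $j$th numerator equals $n^{-1/2}\operatorname{sign}(\beta_{j0})v_j$. The denominator tends in probability to $|\beta_{j0}|>0$. So if $\sqrt n\lambda_n=O_p(1)$, Lemma 2(b) applies with $J=I_1$ and $\mathbf W_n=\mathbf Z_n^{(1)}-\sqrt n\lambda_n\mathbf b_1$, and gives

$$\hat{\mathbf u}^{(1)}=I_1^{-1}\big(\mathbf Z_n^{(1)}-\sqrt n\lambda_n\mathbf b_1\big)+o_p(1). \tag{A.3}$$

*Conclusion.* If $\sqrt n\lambda_n=O_p(1)$, then (A.2) and (A.3) bound $\|\hat{\mathbf u}\|$ by $O_p(1)$ in their respective cases, which proves Theorem 1. If $n\lambda_n\to\infty$, then (A.2) shows that Case 1 has probability tending to zero, which proves Theorem 2(i). If also $\sqrt n\lambda_n\to\lambda_0$, then (A.3) holds with probability tending to one. Since $\mathbf Z_n^{(1)}\xrightarrow{d}N(\mathbf 0,I_1)$, Slutsky's lemma gives Theorem 2(ii). $\square$
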